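\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=25mm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\oP{{\rm o}_{\rm P}}
\def\OP{{\rm O}_{\rm P}}
\def\IC{{\rm IC}}
\def\li{{\rm li}}
\def\he{{\rm he}}
\def\eps{\varepsilon}
\allowdisplaybreaks

\title{\normalsize\bf Inverse-Probability-Weighted Criterion under Weak Overlap:\\
A Golden-Ratio Threshold for Nested Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Information criteria for propensity score analysis add a sandwich-type trace to an inverse-probability-weighted goodness-of-fit term. The trace is justified by the second moment of the weights, but it can still be computed when that moment is infinite. We ask what the criterion IPWIC of Baba and Ninomiya then selects. We treat nested linear marginal structural models of dimension at most $N^{1-c_0}$, where $N$ is the sample size and $c_0>0$. The weights have tail index $1+\gamma\in(1,2)$ and are known or estimated at a nearly parametric rate, and we impose regular-variation, moment and design conditions. When the list of models extends well beyond a good model and beyond a critical dimension, there is a phase transition at the golden ratio. If $1+\gamma<(1+\sqrt5)/2$, the selected dimension is asymptotic to the largest one offered, and the ratio of its loss to the best loss diverges. If $1+\gamma>(1+\sqrt5)/2$, it is a vanishing fraction of the largest one and an oracle inequality holds. Even then, when a fixed model is true, IPWIC selects polynomially many parameters with probability bounded away from zero. We also consider a class of leverage-based penalties that contains all multiples of the IPWIC penalty. For each fixed weight distribution, exactly one member is asymptotically loss efficient for all regression structures whose approximation error decays like a power of the dimension. It is the penalty of weighted leave-one-out cross-validation.

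\medskip\noindent
Keywords: Cross-validation; Information criterion; Minimal penalty; Propensity score analysis; Regular variation; Weak overlap
\end{abstract}

\section{Introduction}

In an observational study, each unit reveals only the potential outcome of the treatment it received, and that treatment depends on confounding variables. A regression structure for the potential outcomes is therefore fitted with inverse propensity scores as weights. To choose the structure, Baba and Ninomiya (2021) derived the criterion IPWIC, whose penalty is $2\,{\rm tr}(\hat{\bm A}^{-1}\hat{\bm B})$. The matrix estimated by $\hat{\bm B}$ contains the expectation of an inverse propensity score. Positivity of the score does not make this expectation finite.

For example, take two treatments, a standard normal confounder $z$ and the probit propensity score $\Phi(\sigma z)$. The weight $W$ satisfies $\P(W>s)=s^{-1-\gamma+{\rm o}(1)}$ with $\gamma=1/\sigma^2$, so its variance is infinite once $\sigma>1$. An analyst who expands the effect of a covariate in a Fourier series will nevertheless obtain a finite IPWIC for each number of terms. Which number is selected?

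We answer this question for nested linear models, with $0<\gamma<1$ and under the conditions of Section \ref{sec:prep}. The answer comes from observations of high leverage. Above a critical dimension $p_N=N^{\gamma/(1+\gamma)+{\rm o}(1)}$, fitting the noise lowers the goodness-of-fit term, raises the loss and produces a trace in the proportions
\[
1\ :\ \gamma\ :\ \gamma(1+\gamma)/2 .
\]
In the classical theory the three quantities are equal. Here the net charge that IPWIC makes for fitting noise has the sign of $\gamma^2+\gamma-1$. We prove that, on a sufficiently long list, IPWIC runs to the end of the list when $1+\gamma$ is below the golden ratio, and selects a vanishing fraction of it when $1+\gamma$ is above. In the probit example the breakdown occurs for $\sigma>1.272\ldots$. Above the threshold we quantify the overfitting that remains. We then show that no multiple of the trace restores loss efficiency for all polynomially decaying approximation errors, even if the multiple depends on $\gamma$. Within the class of penalties defined in Section \ref{sec:crit}, leave-one-out cross-validation does so and nothing else does.

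Platt et al.\ (2013) introduced the weighted goodness-of-fit term for marginal structural models, and Baba et al.\ (2017) corrected its penalty for linear models. A trace penalty for weighted likelihoods also appears in Shimodaira (2000), and weighted cross-validation in Sugiyama et al.\ (2007). More recently, Cao et al.\ (2025) proved rate optimality of an importance-weighted criterion for greedy high-dimensional regression, and Chen and Shpitser (2026) proved consistency of a BIC-type score for reweighted distributions. Inference on a fixed causal parameter under weak overlap is studied by Khan and Tamer (2010) and Ma and Wang (2020), and we follow the latter in describing the weights by regular variation. To our knowledge, neither a selection threshold nor loss efficiency has been established for weights of infinite variance.

The standard theory of model selection does not cover this regime. Stone (1977) showed that cross-validation and a trace penalty are asymptotically equivalent in regular models, and Ding et al.\ (2021) proved efficiency of a generalized trace penalty under regularity conditions. Both properties fail here. The efficiency theorems for cross-validation of Li (1987) and Andrews (1991) keep the leverages away from one, whereas ours approach one. The jump to the largest models is the minimal-penalty phenomenon of Birg\'e and Massart (2007), which here overtakes a criterion that is asymptotically unbiased under good overlap. The idea of describing each observation by a leave-one-out shrinkage factor is familiar from high-dimensional regression (El Karoui et al.\ 2013). Our main technical task is to justify it for heavy-tailed weights, simultaneously for all models on the list.

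Section \ref{sec:prep} gives the model and the criteria, and Section \ref{sec:exp} derives a uniform expansion for known and unknown propensity scores. Section \ref{sec:sel} determines what IPWIC selects, Section \ref{sec:eff} identifies the efficient penalty, and Section \ref{sec:con} concludes. Each lemma and theorem is stated at the end of the derivation that proves it.

\section{Preparation}\label{sec:prep}

\subsection{Model and assumption}

For $h\in\{1,\ldots,H\}$, let $t^{(h)}$, $y^{(h)}$ and $\bm x^{(h)}$ be the assignment indicator, the potential outcome and the explanatory variable. Given the confounder $\bm z$, the pair $(\bm x^{(h)},y^{(h)})$ is independent of $t^{(h)}$, and $e^{(h)}(\bm z)=\E(t^{(h)}\mid\bm z)>0$. The target population is specified by constants $d^{(k)}\ge0$, not all zero. For a unit that receives treatment $h$, put
\[
W=\sum_{k=1}^Hd^{(k)}e^{(k)}(\bm z)\big/e^{(h)}(\bm z),\qquad x=(h,\bm x^{(h)}),\qquad y=y^{(h)}.
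\]
Expectations weighted by $W$ are, up to normalization, expectations in the target population summed over treatments. In particular, $\E(W)<\infty$. We observe $N$ independent units from a fixed distribution with $\E(Wy^2)<\infty$, and define
\[
\|f\|^2=\E\{Wf(x)^2\},\qquad m(x)=\E(Wy\mid x)/\E(W\mid x),\qquad \eps=y-m(x).
\]
The function $m$ is the causal regression structure. It satisfies $\E\{W\eps f(x)\}=0$ whenever $\|f\|<\infty$. Because of confounding, $\E(\eps\mid W,x)$ need not vanish.

Let $\phi_1,\phi_2,\ldots$ be orthonormal for $\|\cdot\|$. Model $p$ is the span of the components of $\bm\phi_p=(\phi_1,\ldots,\phi_p)'$. The procedures below depend only on these spans. The candidates are $1\le p\le\bar p$, where $\bar p\le N^{1-c_0}$ for a fixed $c_0\in(0,1/2]$. No candidate is required to contain $m$. Throughout, $C$ is a constant that may change between occurrences, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ applied to a matrix is the operator norm. We assume the following.
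\begin{itemize}
\item[(C1)] $\E(\eps^2\mid W,x)\ge1/C$ and $\E(\eps^4\mid W,x)\le C$.
\item[(C2)] $|\bm\phi_p(x)|^2\le Cp$. There is a function $\kappa$ with $1/C\le\kappa\le C$ such that, for each $c>0$, $|\bm\phi_p(x_i)|^2/p-\kappa(x_i)\to0$ in probability, uniformly over $i\le N$ and $N^c\le p\le N$.
\item[(C3)] With $\Omega=W\kappa(x)$, the function $\tau(s)=\E(W\eps^21_{\Omega>s})$ is regularly varying with index $-\gamma$, where $0<\gamma<1$. That is, $\tau(us)/\tau(s)\to u^{-\gamma}$ as $s\to\infty$ for each $u>0$.
\item[(C4)] For each $\gamma'\in(0,\gamma)$ there is a $C$ such that $\E\{Wf(x)^21_{W>s}\}\le Cs^{-\gamma'}\|f\|^2$ for all $s>0$ and all $f$ in the span $\mathcal F$ of $m,\phi_1,\phi_2,\ldots$.
\end{itemize}
Conditions (C1)--(C3) imply $\P(W>s)=s^{-1-\gamma+{\rm o}(1)}$, and we call $1+\gamma$ the tail index. Condition (C4) says that no direction of the models is concentrated on the large weights.

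These conditions hold in the probit example with $\sigma>1$ and $d^{(1)}=d^{(2)}=1$, completed as follows. Let the covariate be uniform on $[0,1]$ and independent of $(z,t^{(1)})$. Let each potential outcome be a bounded function of the covariate and $z$, with limits as $z\to\pm\infty$, plus independent Gaussian noise. Enumerate the Fourier bases of the two arms alternately. Then (C1) is immediate, and (C2) holds with $\kappa=1/2$. The left-hand side of (C4) equals $\P\{\Phi(\sigma z)<1/s\}\|f\|^2$, and by Mills' ratio this probability is regularly varying with index $-1/\sigma^2$. Dominated convergence then gives (C3).

\subsection{Criterion and loss}\label{sec:crit}

We use the Gaussian working density with unit variance. The inverse-probability-weighted estimator $\hat m_p$ then minimizes $\sum_iW_i\{y_i-f(x_i)\}^2$ over model $p$. Let $S(p)$ be the minimum, $\hat\eps_i$ the residuals, and $m_p$ the orthogonal projection of $m$ on model $p$. Define
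\[
L(p)=N\|\hat m_p-m\|^2,\qquad L_{\min}=\min_{p\le\bar p}L(p),\qquad b(p)=N\|m-m_p\|^2 .
\]
Up to an additive constant, $L(p)$ is the Kullback--Leibler loss whose expectation is the risk of Baba and Ninomiya (2021). Following Shibata (1981) and Li (1987), we call a selected dimension $\hat p$ \emph{efficient} if $L(\hat p)/L_{\min}\to1$ in probability.

We take the empirical matrices in IPWIC to be
\[
\hat{\bm A}=\frac1N\sum_iW_i\bm\phi_p(x_i)\bm\phi_p(x_i)',\qquad
\hat{\bm B}=\frac1N\sum_iW_i^2\hat\eps_i^2\bm\phi_p(x_i)\bm\phi_p(x_i)'.
\]
With the leverage $\Pi_{ii}=W_i\bm\phi_p(x_i)'(N\hat{\bm A})^{-1}\bm\phi_p(x_i)$, and apart from a term common to all models,
\[
{\rm IPWIC}(p)=S(p)+2\,{\rm tr}(\hat{\bm A}^{-1}\hat{\bm B})=S(p)+2\sum_iW_i\hat\eps_i^2\Pi_{ii}.
\]
Put $\ell_i=\Pi_{ii}/(1-\Pi_{ii})$. The fit $\hat m_p^{-i}$ that omits unit $i$ satisfies $y_i-\hat m_p^{-i}(x_i)=(1+\ell_i)\hat\eps_i$. All the inverses involved will be seen to exist with probability tending to one.

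Let $\mathcal G$ consist of the bounded, continuously differentiable functions $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ and $\sup_u(1+u)|g'(u)|<\infty$. For $g\in\mathcal G$, define
\begin{equation}\label{eq:ic}
\IC_g(p)=S(p)+\sum_iW_i\,g(\ell_i)\{y_i-\hat m_p^{-i}(x_i)\}^2,
\end{equation}
and let $\hat p_g$ be any minimizer. Write $g_j(u)=u/(1+u)^j$. Then $g=2g_3$ gives IPWIC, while $g=g_1+g_2$ gives weighted leave-one-out cross-validation,
\begin{equation}\label{eq:cv}
{\rm CV}(p)=\sum_iW_i\hat\eps_i^2/(1-\Pi_{ii})^2 .
\end{equation}
Every $g\in\mathcal G$ satisfies
\begin{equation}\label{eq:lip}
g(u)\le Cg_1(u),\qquad |g(\tilde u)-g(u)|\le Cg_1(u)\,|\tilde u/u-1|\qquad(u>0,\ 0\le\tilde u\le2u).
\end{equation}

\subsection{Sums over the weights}

Choose $s_N$ with $N\tau(s_N)/s_N\to1$. Then $s_N=N^{1/(1+\gamma)+{\rm o}(1)}$ is the order of the largest weight. Put
\[
p_N=N/s_N=N^{\gamma/(1+\gamma)+{\rm o}(1)},\qquad r_N=s_N\tau(s_N)\sim s_N/p_N=N^{(1-\gamma)/(1+\gamma)+{\rm o}(1)} .
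\]
For real $p>0$, define
\[
\rho(p)=\begin{cases}p\,r_N&(p\le p_N),\\ N\tau(N/p)&(p\ge p_N),\end{cases}
\qquad v(p)=\frac{\pi\gamma}{\sin\pi\gamma}N\tau(N/p),
\]
\[
U_g(p)=\sum_iW_i\eps_i^2\,g(p\Omega_i/N),\qquad
\mu_g=\frac{\sin\pi\gamma}{\pi}\int_0^\infty g(u)u^{-1-\gamma}\,{\rm d}u .
\]
We abbreviate $U_{g_j}$ to $U_j$. The functions $\rho$, $v$ and $U_1$ are nondecreasing. For $g=g_j$, the integral is the beta function at $(1-\gamma,j-1+\gamma)$, so
\begin{equation}\label{eq:mu}
\mu_{g_1}=1,\qquad\mu_{g_2}=\gamma,\qquad\mu_{g_3}=\gamma(1+\gamma)/2 .
\end{equation}

Potter's bound (Bingham et al.\ 1987, Theorem 1.5.6) and the boundedness of $\tau$ give $\tau(us)/\tau(s)\le C\max(u^{-\gamma-\eta},u^{-\gamma+\eta})$ for each $\eta>0$, all $u>0$ and all large $s$. Integrating this bound and using (C1), we obtain, with $r=1+\gamma/2$,
\begin{equation}\label{eq:kar}
\E\{W\min(1,W/s)\}\le C\tau(s),\qquad \E[\{W\min(1,W/s)\}^r]\le Cs^{r-1}\tau(s).
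\end{equation}
In particular, $\P(W>s)\le C\tau(s)/s$ and $\max_iW_i=\OP(s_N)$.

Let $s=N/p$. By dominated convergence and integration by parts,
\[
\frac{\E\{U_g(p)\}}{N\tau(s)}=\int_0^\infty g'(u)\frac{\tau(us)}{\tau(s)}\,{\rm d}u\longrightarrow\gamma\int_0^\infty g(u)u^{-1-\gamma}\,{\rm d}u\qquad(s\to\infty).
\]
Thus $\E\{U_g(p)\}/v(p)\to\mu_g$ uniformly over $p\le N^{1-c_0}$. The inequality of von Bahr and Esseen (1965) states that $\E|\sum X_i|^r\le2\sum\E|X_i|^r$ for independent centered variables and $1\le r\le2$. With (C1) and \eqref{eq:kar}, it gives, for $p_N\le p\le N^{1-c_0}$,
\[
\E|U_g(p)-\E U_g(p)|^r/v(p)^r\le C\{s/(N\tau(s))\}^{r-1}\le C(p_N/p)^{\gamma/2}.
\]
Apply Markov's inequality for $g$ and $g_1$ on the grid $(1+\eta')^jMp_N$, $j\ge0$, with a small fixed $\eta'$. The failure probabilities sum to at most $CM^{-\gamma/2}$, and \eqref{eq:lip} controls $U_g$ between grid points.

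It remains to consider $p\le q=Mp_N$. There $\rho(p)/p$ is of the same order as $r_N$, and
\[
\frac{U_2(p)}p\ge\frac{U_2(q)}q,\qquad \frac{U_1(p)}p\le\Big(1+\frac{M\max_i\Omega_i}{s_N}\Big)\frac{U_1(q)}q .
\]
Taking $M$ large completes the proof of the following lemma.

\begin{lemma}\label{lem:U}
Assume (C1)--(C3). For $g\in\mathcal G$ and $\eta>0$, there is a $C$ such that, for all $M\ge1$,
\[
\limsup_{N\to\infty}\P\Big\{\sup_{Mp_N\le p\le N^{1-c_0}}|U_g(p)/v(p)-\mu_g|>\eta\Big\}\le CM^{-\gamma/2}.
\]
Moreover, $U_1(p)/\rho(p)$ and $\rho(p)/U_2(p)$ are $\OP(1)$ uniformly over $0<p\le N^{1-c_0}$.
\end{lemma}

\section{Expansion of the criterion}\label{sec:exp}

\subsection{Evaluation for a single model}\label{sec:single}

Fix $0<c<\min(c_0,\gamma/2)$, so that $N^c={\rm o}(p_N)$. We measure errors against
\[
R(p)=b(p)+\rho(p)+N^cr_N .
\]
Write $X\preccurlyeq Y$ if $X\le C_\eta N^\eta Y$ for every $\eta>0$, uniformly over $p\le\bar p$.

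\paragraph{Truncation.}
Let $\bar W_i=W_i1\{W_i\le s_N\log N\}$. With probability tending to one, $\bar W_i=W_i$ for all $i$. Up to Theorem \ref{th:known}, we may therefore compute the fits and criteria with $\bar W_i$. Integrating (C4) over $s$ gives, for $f\in\mathcal F$,
\begin{equation}\label{eq:var}
\E(\bar W^2\eps^2f^2)\preccurlyeq r_N\|f\|^2 .
\end{equation}
It also gives $\E\{Wf^2\min(1,W/s)\}\preccurlyeq\tau(s)\|f\|^2$ for $N^c\le s\le N$. For such $s$, the Cauchy--Schwarz inequality and \eqref{eq:kar} yield
\begin{equation}\label{eq:mean}
\{\E(W\eps f\chi)\}^2\preccurlyeq\tau(s)^2\|f\|^2\qquad\text{if }0\le\chi\le C\min(1,W/s).
\end{equation}

For a function $f$, let $[f]\in\mathbb R^N$ have entries $\bar W_i^{1/2}f(x_i)$. Define
\[
a_i=\bar W_i^{1/2}\eps_i,\quad\bm u_i=(\bar W_i/N)^{1/2}\bm\phi_p(x_i),\quad\lambda_i=|\bm u_i|^2,\quad V_j(p)=\sum_ia_i^2g_j(\lambda_i).
\]
Let $\bm X$ have rows $\bm u_i'$, and put $\bm G=\bm X'\bm X$, $\bm G_{-i}=\bm G-\bm u_i\bm u_i'$ and $\bm\Pi=\bm X\bm G^{-1}\bm X'$. Then $\ell_i=\bm u_i'\bm G_{-i}^{-1}\bm u_i$. Since $\lambda_i\le Cp\bar W_i/N$, we have $\E\{V_1(p)\}\preccurlyeq\rho(p)$. This follows from \eqref{eq:kar}, with $s=N/p$ if $p\ge p_N$ and $s=s_N\log N$ otherwise.

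Call unit $i$ \emph{light} if $W_i\le N^{c/2}$, and \emph{heavy} otherwise. A subscript $\li$ or $\he$ on a vector in $\mathbb R^N$ keeps the corresponding entries and sets the others to zero. Put $\delta=N^{-c\gamma/8}$. For large $N$,
\begin{equation}\label{eq:heavy}
\lambda_i\le CN^{-c/2}\le\delta\quad(i\text{ light}),\qquad\E(Wf^21\{W>N^{c/2}\})\le\delta\|f\|^2\quad(f\in\mathcal F).
\end{equation}
The matrix $\bm G_\li=\sum_{i\text{ light}}\bm u_i\bm u_i'$ has expectation within $\delta$ of $\bm I$. For a sum of independent centered symmetric $p\times p$ matrices of norm at most $\Lambda$, whose second moments sum to a matrix of norm at most $\Lambda$, the matrix Bernstein inequality (Tropp 2012) bounds the probability of a norm above $\delta\le1$ by $2p\exp\{-\delta^2/(3\Lambda)\}$. Taking $\Lambda=CN^{-c/2}$, we see that
\[
\mathcal E=\{\|\bm G_\li-\bm I\|\le2\delta\text{ for }p=\bar p\}
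\]
has probability tending to one. On $\mathcal E$ the same bound holds for every $p$, by passing to principal submatrices, and
\begin{equation}\label{eq:gram}
\bm G\succeq\bm G_{-i}\succeq(1-3\delta)\bm I\succeq\bm I/2 .
\end{equation}

Call $Z(p)$ \emph{negligible} if $\E\{|Z(p)|1_{\mathcal E}\}\le CN^{-c'}R(p)$ for some $C,c'>0$ that do not depend on $p$. Write $\doteq$ for equality up to a negligible term. If $Z$ is negligible and $\E(|Z'|1_{\mathcal E})\preccurlyeq R(p)$, then $|ZZ'|^{1/2}$ is negligible. We use this fact to discard cross terms, and we work on $\mathcal E$.

\paragraph{Fit of the noise.}
We compare $\bm\beta=\bm G^{-1}\bm X'\bm a$ with a sum of independent vectors,
\[
\tilde{\bm\beta}=\sum_i\bm\psi_i,\qquad\bm\psi_i=\frac{a_i\bm u_i}{1+\lambda_i},\qquad\tilde{\bm\beta}_{-i}=\tilde{\bm\beta}-\bm\psi_i .
\]
Let $\bm\Sigma=\E(\bm\psi_1\bm\psi_1')$ and $\bar{\bm\psi}=N\E(\bm\psi_1)$. Then $N\,{\rm tr}\,\bm\Sigma=\E(V_2)\preccurlyeq\rho(p)$, and $N\|\bm\Sigma\|\preccurlyeq r_N$ by \eqref{eq:var}. Because $\E(W\eps\bm\phi_p)=\bm0$,
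\[
\bar{\bm\psi}=-N^{1/2}\E(W\eps\bm\phi_p\chi),\qquad\chi=1-\frac{1\{W\le s_N\log N\}}{1+\lambda}.
\]
Apply \eqref{eq:mean} with $s=\min(N/p,s_N)$ to each $f$ of unit norm in model $p$. This gives
\[
|\bar{\bm\psi}|^2\preccurlyeq N\tau(s)^2\le Cr_N+\rho(p)\tau(N^c),
\]
so $|\bar{\bm\psi}|^2$ is negligible. Centering the $\bm\psi_i$ and computing second moments gives
\[
\E\Big|\sum_{i\ne j}\bm\psi_i'\bm\psi_j\Big|\le(2N^2\|\bm\Sigma\|\,{\rm tr}\,\bm\Sigma)^{1/2}+2|\bar{\bm\psi}|(N\|\bm\Sigma\|)^{1/2}+|\bar{\bm\psi}|^2 .
\]
Since $r_N\le N^{-c}R(p)$, it follows that
\begin{equation}\label{eq:tilde}
|\tilde{\bm\beta}|^2\doteq V_2,\qquad\E|\tilde{\bm\beta}|^2+\E|\tilde{\bm\beta}_{-i}|^2\preccurlyeq R(p).
\end{equation}

Put $\check a_i=a_ig_1(\lambda_i)$ and $\xi_i=\bm u_i'\tilde{\bm\beta}_{-i}$. The definitions give the identities
\begin{equation}\label{eq:id}
\bm X'\bm a=\tilde{\bm\beta}+\bm X'\check{\bm a},\qquad\bm X\tilde{\bm\beta}=\check{\bm a}+\bm\xi .
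\end{equation}
With $\bm\nu=(\bm X\tilde{\bm\beta})_\li+\check{\bm a}_\he$, they become $\bm X'(\bm a-\bm\nu)=(\bm I-\bm G_\li)\tilde{\bm\beta}+\bm X'\check{\bm a}_\li$ and $\bm X\tilde{\bm\beta}-\bm\nu=\bm\xi_\he$. Hence
\[
\bm\Pi\bm a-\bm X\tilde{\bm\beta}=\bm X\bm G^{-1}(\bm I-\bm G_\li)\tilde{\bm\beta}+\bm\Pi\check{\bm a}_\li-\bm\Pi\bm\xi_\he .
\]
The squared norms of the first two terms are at most $8\delta^2|\tilde{\bm\beta}|^2$ and $|\check{\bm a}_\li|^2\le\delta V_2$. For the third, unit $i$ is independent of $\tilde{\bm\beta}_{-i}$, so \eqref{eq:heavy} gives $\E|\bm\xi_\he|^2\le\delta\,\E|\tilde{\bm\beta}_{-1}|^2$. Thus $|\bm\Pi\bm a-\bm X\tilde{\bm\beta}|^2$ is negligible, and so are $|\bm\beta-\tilde{\bm\beta}|^2$ and $|\bm\Pi\bm a-\bm\nu|^2$. Using $g_2+g_1^2=g_1$, we conclude that
\begin{equation}\label{eq:noise}
|\bm\beta|^2\doteq V_2,\qquad|\bm\Pi\bm a|^2\doteq\tilde{\bm\beta}'\bm G_\li\tilde{\bm\beta}+|\check{\bm a}_\he|^2\doteq V_2+|\check{\bm a}|^2=V_1 .
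\end{equation}

\paragraph{Fit of the approximation error.}
Let $f_p=m-m_p$. By \eqref{eq:gram},
\[
|\bm\Pi[f_p]|\le\sqrt2\,|\bm X'[f_p]_\li|+|[f_p]_\he|.
\]
By \eqref{eq:heavy}, both $\E|[f_p]_\he|^2$ and the total variance of $\bm X'[f_p]_\li$ are at most $\delta b(p)$. Since $f_p$ is orthogonal to model $p$, the mean of $\bm X'[f_p]_\li$ is $-N^{1/2}\E(Wf_p\bm\phi_p1\{W>N^{c/2}\})$, whose squared norm is at most $\delta^2b(p)$. Therefore
\begin{equation}\label{eq:bias}
\E(|\bm\Pi[f_p]|^21_{\mathcal E})\le C\delta b(p).
\end{equation}
We have the exact expressions
\[
L(p)=b(p)+|\bm\beta+\bm G^{-1}\bm X'[f_p]|^2,\qquad S(p)=|\bm a+[f_p]|^2-|\bm\Pi(\bm a+[f_p])|^2 .
\]
With $f_*=m_{\bar p}-m_p$, the first term of $S(p)$ is
\[
|\bm a+[f_{\bar p}]|^2+2\bm a'[f_*]+2[f_{\bar p}]'[f_*]+|[f_*]|^2 .
\]
By \eqref{eq:var} and by \eqref{eq:mean} with $s=s_N$, we have $\E(\bm a'[f_*])^2\preccurlyeq r_Nb(p)$, so the second summand is negligible. Since $f_*$ lies in model $\bar p$, the third is negligible by \eqref{eq:bias} at $\bar p$. The definition of $\mathcal E$ and \eqref{eq:heavy} give $|[f_*]|^2\doteq b(p)-b(\bar p)$. Set $C_N=|\bm a+[f_{\bar p}]|^2-b(\bar p)$, which does not depend on $p$. Together with \eqref{eq:noise} and \eqref{eq:bias}, these facts give
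\begin{equation}\label{eq:single}
L(p)\doteq b(p)+V_2(p),\qquad S(p)\doteq C_N+b(p)-V_1(p).
\end{equation}

\paragraph{Leverage.}
Consider the units with $\lambda_i>0$. By \eqref{eq:gram}, $\ell_i/\lambda_i\le1/(1-3\delta)$. The Cauchy--Schwarz inequality gives $\ell_i\ge\lambda_i^2/(\bm u_i'\bm G_{-i}\bm u_i)$. As $1-1/u\le u-1$ for $u>0$,
\[
1-\frac{\ell_i}{\lambda_i}\le\frac{\bm u_i'\bm G_{-i}\bm u_i}{\lambda_i}-1\le2\delta+\sum_{j\ne i,\ j\text{ heavy}}\frac{(\bm u_j'\bm u_i)^2}{\lambda_i}.
\]
Given unit $i$, the last sum has expectation at most $\delta$. Hence
\begin{equation}\label{eq:lev}
D(p)=\sum_{i:\lambda_i>0}a_i^2g_1(\lambda_i)\,|\ell_i/\lambda_i-1|\doteq0 .
\end{equation}

\subsection{Case of known propensity score}

We now make these evaluations simultaneous in $p$. Partition $\{1,\ldots,\bar p\}$ according to the values of $\lfloor\log N\log p\rfloor$ and $\lfloor\log N\log\{1+b(p)\}\rfloor$. Both are monotone in $p$, and $b(p)\le CN$, so we obtain ${\rm O}(\log^2N)$ intervals. On each interval $[q,q']$, uniformly, $q'/q\to1$, $b(q)-b(q')={\rm o}\{R(q)\}$, and $R(p)$ is of the same order as $R(q)$.

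\paragraph{Leave-one-out predictions.}
Put $\zeta_i(p)=\bar W_i^{1/2}(m-\hat m_p^{-i})(x_i)$. Let $\omega_i=\delta$ for light units and $\omega_i=1$ for heavy units. We show that
\begin{equation}\label{eq:Z}
Z(q)=\sum_i\omega_i\max_{q\le p\le q'}\zeta_i(p)^2\doteq0 .
\end{equation}
Fix $i$, and work on the event $\mathcal E_i=\{\bm G_{-i}\succeq\bm I/2\text{ for }p=\bar p\}$. It contains $\mathcal E$ and does not involve unit $i$. Define
\[
F_q=\hat m_q^{-i}-m_q,\qquad F_p=\hat m_p^{-i}-\hat m_{p-1}^{-i}\quad(q<p\le q').
\]
These functions are orthogonal for the weighted empirical inner product that omits unit $i$. Their sum is the least squares fit of $y-m_q$ in model $q'$. Let $J_i$ be its squared empirical norm. The first identity in \eqref{eq:id}, used at $q'$ without unit $i$, gives
\[
J_i^{1/2}\le\sqrt2\,|\tilde{\bm\beta}_{-i}|+|\check{\bm a}|+|[f_q]|,\qquad\text{so that}\qquad\E(J_i1_{\mathcal E_i})\preccurlyeq R(q).
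\]
We use the dyadic argument of Rademacher and Menshov. Every partial sum $F_q+\cdots+F_p$ is a sum of ${\rm O}(\log N)$ terms $F_I=\sum_{j\in I}F_j$, where $I$ ranges over the dyadic blocks of $[q,q']$. Each index lies in ${\rm O}(\log N)$ blocks. Hence, on $\mathcal E_i$,
\[
\max_{q\le p\le q'}(\hat m_p^{-i}-m_q)^2\le C\log N\sum_IF_I^2,\qquad\sum_IN\|F_I\|^2\le CJ_i\log N .
\]
By \eqref{eq:heavy}, $\E\{\omega_i\bar W_if(x_i)^2\}\le2\delta\|f\|^2$ for $f\in\mathcal F$. Integrating first over unit $i$, we obtain
\[
\E\{Z(q)1_{\mathcal E}\}\le C\delta\{b(q)+\E(J_11_{\mathcal E_1})\log^2N\},
\]
which proves \eqref{eq:Z}.

\paragraph{Interpolation.}
There are only ${\rm O}(\log^2N)$ endpoints. By Markov's inequality, the negligible terms found so far are therefore $\oP(R)$ at all endpoints simultaneously.

On intervals with $q\ge N^{c/2}$, condition (C2) gives $\lambda_i(p)=\{1+\oP(1)\}p\Omega_i/N$ uniformly, and so $V_j=U_j+\oP(R)$. On the other intervals, $V_j(p)$, $U_g(p)$ and $\sum_ia_i^2g\{\ell_i(p)\}$ are all at most $CU_1(p)=\OP(N^{c/2}r_N)=\oP(R)$. Thus we may replace $V_j$ by $U_j$ in \eqref{eq:single}. By \eqref{eq:lip} and Lemma \ref{lem:U}, each $U_g$ varies by $\oP(R)$ within an interval. It follows that $S(q)-S(q')=\oP(R)$. For $q\le p\le q'$, Pythagoras' theorem and \eqref{eq:gram} give
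\[
\tfrac12N\|\hat m_p-\hat m_q\|^2\le|[\hat m_p-\hat m_q]|^2=S(q)-S(p)\le S(q)-S(q')=\oP(R).
\]
The expansions of $L$ and $S$ therefore extend to every $p$. Since $[\hat m_q-m_{\bar p}]=\bm\Pi(\bm a+[f_q])-[m_{\bar p}-m_q]$ at an endpoint $q$, we also have, uniformly in $p$,
\begin{equation}\label{eq:emp}
|[\hat m_p-m_{\bar p}]|^2=\OP\{R(p)\}.
\end{equation}

The penalty in \eqref{eq:ic} equals $\sum_ig\{\ell_i(p)\}\{a_i+\zeta_i(p)\}^2$. Since $g\{\ell_i(p)\}\le C\omega_i$, its square root differs from that of $\sum_ia_i^2g\{\ell_i(p)\}$ by at most $CZ(q)^{1/2}$. The latter sum has already been treated when $q<N^{c/2}$. On the other intervals, we use the fact that leverages increase along nested models:
\[
\ell_i(q)\le\ell_i(p)\le\lambda_i(p)/(1-3\delta)=\{1+\oP(1)\}\lambda_i(q).
\]
By \eqref{eq:lip} and \eqref{eq:lev},
\[
\sum_ia_i^2\,\big|g\{\ell_i(p)\}-g\{\lambda_i(q)\}\big|\le CD(q)+\oP\{V_1(q)\}=\oP(R).
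\]
So the penalty is $U_g(p)+\oP(R)$. Finally, $\rho=\OP(U_2)$ by Lemma \ref{lem:U}, which allows $R$ to be bounded in terms of $L$. This proves the basic expansion.

\begin{theorem}\label{th:known}
Assume (C1)--(C4) and $\bar p\le N^{1-c_0}$, and let the propensity score be known. There is a random variable $C_N$ such that, for every $g\in\mathcal G$ and every sufficiently small $c>0$, uniformly over $1\le p\le\bar p$,
\begin{align*}
L(p)&=b(p)+U_2(p)+\oP\{R(p)\},\\
\IC_g(p)-C_N&=b(p)-U_1(p)+U_g(p)+\oP\{R(p)\},
\end{align*}
and $R(p)=\OP\{L(p)+N^cr_N\}$.
\end{theorem}

\subsection{Case of unknown propensity score}

Suppose that the fits and criteria use estimated weights $\hat W_i$, while the loss is still measured in the true target population. We require the following.
\begin{itemize}
\item[(C5)] $d_N=\max_i|\hat W_i/W_i-1|=\oP(N^{-1/2+\eta})$ for every $\eta>0$.
\end{itemize}
Maximum likelihood satisfies (C5) in the probit example. Indeed, the derivative of $\log W$ with respect to $\sigma$ is locally bounded by $C(1+z^2)$, and $\max_iz_i^2=\OP(\log N)$.

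Let $F$ be the change in $\hat m_p$ caused by estimating the weights. The two sets of normal equations give
\[
\sum_i\hat W_iF(x_i)^2=\sum_i(\hat W_i-W_i)\hat\eps_iF(x_i).
\]
Hence $|[F]|^2\le d_N^2(1-d_N)^{-2}\sum_iW_iy_i^2=\oP(N^{2\eta})$. For large $N$, we have $\rho(p)\ge pN^{c_0(1-\gamma)/2}$ for all $p\le\bar p$. Taking $\eta$ small and using \eqref{eq:gram}, we see that $L(p)$ changes by $\oP(R)$.

The same bound holds with unit $i$ omitted, so the squared change in $\zeta_i(p)$ is at most $\ell_i\oP(N^{2\eta})$, uniformly in $i$ and $p$. As $\sum_i\ell_i=\OP(p)$, these squared changes sum to $\oP(R)$. The factors $W_i$ and $\ell_i$ in the penalty are multiplied by $1+{\rm O}(d_N)$. By \eqref{eq:lip} and Theorem \ref{th:known} for $g_1$, the penalty changes by $\oP(R)$.

Up to a term free of $p$, $S(p)$ is the minimum over model $p$ of
\[
Q(f)=\sum_iW_i\big[\{y_i-f(x_i)\}^2-\{y_i-m_{\bar p}(x_i)\}^2\big].
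\]
Estimating the weights changes $Q(f)$ by at most $d_N|[f-m_{\bar p}]|\{|[f-m_{\bar p}]|+\OP(N^{1/2})\}$. By \eqref{eq:emp} and the bound on $F$, this is $\oP(R)$ at both minimizers. The minimum therefore changes by $\oP(R)$, and we have the following.

\begin{theorem}\label{th:unknown}
Under (C1)--(C5) and $\bar p\le N^{1-c_0}$, the conclusions of Theorem \ref{th:known} hold with estimated weights, for a different $C_N$.
\end{theorem}

For an estimated score, Baba and Ninomiya (2021) subtract the correction $2\,{\rm tr}(\hat{\bm\Lambda}_2\hat{\bm I}_1^{-1}\hat{\bm\Lambda}_1)$. Each $\hat{\bm\Lambda}_j$ averages $\hat W_i\hat\eps_i\bm\phi_p(x_i)$ times a derivative of a log weight or log score. Suppose that the score has a fixed number of parameters, that $\hat{\bm I}_1^{-1}=\OP(1)$, and that these derivatives are uniformly $\oP(N^\eta)$ for every $\eta>0$. By the Cauchy--Schwarz inequality, the correction is then $\oP(pN^{2\eta})=\oP(R)$, and including it changes nothing below.

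\section{Selection by the inverse-probability-weighted criterion}\label{sec:sel}

From here on, the \emph{standing assumptions} are (C1)--(C4), $\bar p\le N^{1-c_0}$, $\bar p/p_N\to\infty$, and weights that are known or satisfy (C5).

\subsection{Threshold}

Apply Lemma \ref{lem:U} for $p\ge Mp_N$ with $M$ large. For $p\le Mp_N$, the quantities $U_g(p)$, $v(p)$ and $R(p)-b(p)$ are $\OP(s_N)$. Theorems \ref{th:known} and \ref{th:unknown} thus give, for each $\eta>0$ and uniformly in $p$,
\begin{equation}\label{eq:det}
|L-b-\gamma v|+|\IC_g-C_N-b-(\mu_g-1)v|\le\eta(b+v)+\OP(s_N).
\end{equation}
Note that $s_N={\rm o}\{v(\bar p)\}$, and that $v(u\bar p)/v(\bar p)\to u^\gamma$ for $u>0$. Overfitting is an issue only if the list extends beyond a good model, which we express as follows.
\begin{itemize}
\item[(C6)] There are integers $p^\circ={\rm o}(\bar p)$ with $b(p^\circ)={\rm o}\{v(\bar p)\}$.
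\end{itemize}
This holds if $m$ lies in a fixed model. It also holds if $\|m-m_p\|^2={\rm O}(p^{-\alpha})$ and $\log\bar p/\log N$ has a limit greater than $\gamma/(\alpha+\gamma)$. By \eqref{eq:det}, it implies $L_{\min}=\oP\{v(\bar p)\}$.

Suppose that $\mu_g<1$, and fix $u\in(0,1)$. By \eqref{eq:det},
\[
\frac{\IC_g(\bar p)-C_N}{v(\bar p)}=-(1-\mu_g)+\oP(1),\qquad
\min_{p\le u\bar p}\frac{\IC_g(p)-C_N}{v(\bar p)}\ge-(1-\mu_g)u^\gamma+\oP(1).
\]
So $\hat p_g>u\bar p$ with probability tending to one. As $u$ is arbitrary, $L(\hat p_g)\ge\{\gamma+\oP(1)\}v(\bar p)$. If instead $\mu_g>1$, the inequality $\IC_g(\hat p_g)\le\IC_g(p^\circ)$ and \eqref{eq:det} give $v(\hat p_g)=\oP\{v(\bar p)\}$. For IPWIC, \eqref{eq:mu} gives $\mu_g=\gamma(1+\gamma)$, which equals one when $1+\gamma$ is the golden ratio. We have proved the following theorem.

\begin{theorem}\label{th:gold}
Under the standing assumptions and (C6), let $\hat p$ minimize IPWIC.
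\begin{itemize}
\item[(i)] If $1+\gamma<(1+\sqrt5)/2$, then $\hat p/\bar p\to1$ and $L(\hat p)/L_{\min}\to\infty$ in probability.
\item[(ii)] If $1+\gamma>(1+\sqrt5)/2$, then $\hat p/\bar p\to0$ in probability.
\end{itemize}
For any $g\in\mathcal G$, the conclusion of (i) holds for $\hat p_g$ if $\mu_g<1$, and that of (ii) holds if $\mu_g>1$.
\end{theorem}

The minimal multiplier of the trace is thus $2/\{\gamma(1+\gamma)\}$ instead of the classical value $1$. The threshold is the point at which it reaches the multiplier $2$ used by IPWIC. The criterion $S(p)+2p$ of Platt et al.\ (2013) behaves as in (i) for every $\gamma\in(0,1)$, by the argument for $g=0$ and the fact that $\bar p={\rm o}\{v(\bar p)\}$.

\subsection{Planting large weights}

Near the dimension $p_N$, a few observations can decide the selection. To exhibit such configurations, we change the measure. Let $A_N$ be sets with $\pi_N=\P\{(W,x,\eps)\in A_N\}\ge1/(CN)$, and let $n=n_N$ be bounded nonnegative integers. If $K$ units fall in $A_N$, define
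\[
\frac{{\rm d}\P^*}{{\rm d}\P}=\binom Kn\bigg/\bigg\{\binom Nn\pi_N^n\bigg\}.
\]
Under $\P^*$, $n$ randomly chosen units, which we call planted, are drawn conditionally on $A_N$. The other units keep their distribution. Counting pairs of $n$-subsets by the size $j$ of their intersection bounds the second moment of the density by $C\sum_{j=0}^n(N\pi_N)^{-j}\le C$. The Cauchy--Schwarz inequality now gives the next lemma.

\begin{lemma}\label{lem:plant}
For $A_N$ and $n$ as above, $\P^*(E)^2\le C\,\P(E)$ for all events $E$ and all large $N$. In particular, convergence in probability under $\P$ implies convergence under $\P^*$.
\end{lemma}

Lemma \ref{lem:U} continues to apply to the sums over the unplanted units, since restoring $n$ ordinary units changes each $U_g$ by $\OP(1)$.

We will use the following sets. By (C1) and the Paley--Zygmund and Markov inequalities, there is a $C_1$ such that $\eps^2/\kappa(x)\in[1/C_1,C_1]$ with conditional probability at least $1/C_1$ given $(W,x)$. For fixed $\eta\in(0,1]$, we also have
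\[
\tau(s)-\tau\{(1+\eta)s\}\le Cs\,\P\{s<\Omega\le(1+\eta)s\}.
\]
When $s$ is a fixed multiple of $s_N$, it follows that
\begin{equation}\label{eq:AN}
\P\{s<\Omega\le(1+\eta)s,\ 1/C_1\le\eps^2/\kappa(x)\le C_1\}\ge1/(CN).
\end{equation}
Note that $W\eps^2=\Omega\,\eps^2/\kappa(x)$.

\subsection{Above the threshold}

Let $\gamma(1+\gamma)>1$, and put $\theta=(\gamma^2+\gamma-1)/\gamma\in(0,1)$. By \eqref{eq:det}, IPWIC behaves like $b+\theta\gamma v$, and the loss like $b+\gamma v$. Since $\theta(b+\gamma v)\le b+\theta\gamma v\le b+\gamma v$, its minimizer satisfies, for every $\eta>0$,
\begin{equation}\label{eq:oracle}
L(\hat p)\le(\theta^{-1}+\eta)L_{\min}+\OP(s_N).
\end{equation}

Suppose first that (C6) holds and $\|m-m_p\|^2\sim Ap^{-\alpha}$ with $0<\alpha<1$. Let $p^*$ be the first $p$ with $\alpha b(p)\le\gamma^2v(p)$. The ratio $b/v$ diverges at $\lceil p_N\rceil$ and vanishes at $\bar p$, so $p^*/p_N\to\infty$ and $p^*/\bar p\to0$. At $p\sim up^*$, division by $b(p^*)/\gamma$ turns $b+\gamma v$ and $b+\theta\gamma v$ into functions that converge to
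\[
\gamma u^{-\alpha}+\alpha u^\gamma\qquad\text{and}\qquad\gamma u^{-\alpha}+\theta\alpha u^\gamma,
\]
locally uniformly in $u>0$. The unique minimizers are $u=1$ and $u=\theta^{-1/(\alpha+\gamma)}$. Monotonicity of $b$ and $v$ excludes $u\to0$ and $u\to\infty$, and $s_N={\rm o}\{b(p^*)\}$. Thus \eqref{eq:det} gives $\hat p/p^*\to\theta^{-1/(\alpha+\gamma)}$ in probability, and substitution gives the limiting loss ratio.

Suppose next that $b(p^\circ)={\rm o}(s_N)$ for some $p^\circ={\rm o}(p_N)$. Then $L_{\min}=\OP\{R(p^\circ)\}=\oP(s_N)$. By \eqref{eq:oracle} and \eqref{eq:det}, $v(\hat p)=\OP(s_N)$, and so $\hat p=\OP(p_N)$.

To see that this order is attained, plant one unit in the set of \eqref{eq:AN} with $s=Ms_N$, $M\ge1$ and $\eta=1$. We have $2g_3-g_1\le-1/4$ on $[1,\infty)$. At $p=\lceil p_N\rceil$, this unit therefore contributes at most $-Ms_N/(4C_1)$ to $2U_3-U_1$. At every $p\le up_N$, it contributes at least $-4C_1M^2us_N$. The other units contribute $\OP(s_N)$, uniformly over $p\le\lceil p_N\rceil$ and over $M$. Choose $M$ large and then $u$ small. By the expansion of the criterion, $\P^*(\hat p>up_N)\ge1/2$ for large $N$. By Lemma \ref{lem:plant}, the probability under $\P$ is bounded away from zero. On this event $R(\hat p)$ is at least of order $s_N$, so the last assertion of Theorem \ref{th:known} gives $s_N/L(\hat p)=\OP(1)$. We collect these findings.

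\begin{theorem}\label{th:above}
Under the standing assumptions, let $1+\gamma>(1+\sqrt5)/2$ and $\theta=(\gamma^2+\gamma-1)/\gamma$, and let $\hat p$ minimize IPWIC.
\begin{itemize}
\item[(i)] The oracle inequality \eqref{eq:oracle} holds.
\item[(ii)] If (C6) holds and $\|m-m_p\|^2\sim Ap^{-\alpha}$ with $A>0$ and $0<\alpha<1$, then, in probability,
\[
\frac{L(\hat p)}{L_{\min}}\to\frac{\gamma\,\theta^{\alpha/(\alpha+\gamma)}+\alpha\,\theta^{-\gamma/(\alpha+\gamma)}}{\alpha+\gamma}>1 .
\]
\item[(iii)] If $b(p^\circ)={\rm o}(s_N)$ for some $p^\circ={\rm o}(p_N)$, then $\hat p=\OP(p_N)$ and $\liminf_N\P(\hat p>up_N)>0$ for some $u>0$. Moreover, $L(\hat p)/L_{\min}$ is not bounded in probability.
\end{itemize}
\end{theorem}

Part (iii) applies when $m$ lies in a fixed model, and when $\|m-m_p\|^2={\rm O}(p^{-\alpha})$ with $\alpha>1$. For $\alpha=1/2$, the limit in (ii) is about $1.01$, $1.23$ and $6.97$ at $\gamma=0.9$, $0.7$ and $0.62$, and it diverges at the threshold.

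\section{Efficient criterion}\label{sec:eff}

By \eqref{eq:mu} and \eqref{eq:det}, multiplying the trace by $2/\gamma$ makes the criterion follow the loss when $p$ is much larger than $p_N$. The same is true of every $g$ with $\mu_g=1+\gamma$. We now show that only one of these choices is efficient at all scales.

\paragraph{Sufficiency.}
For $g=g_1+g_2$, the two expansions in Theorem \ref{th:known} coincide. Hence ${\rm CV}(p)-C_N=L(p)+\oP\{L(p)+N^cr_N\}$ uniformly, and its minimizer satisfies
\begin{equation}\label{eq:cvor}
L(\hat p_{\rm CV})\le\{1+\oP(1)\}L_{\min}+\oP(N^cr_N)\qquad\text{for every }c>0 .
\end{equation}
Suppose that $\|m-m_p\|^2\ge Ap^{-\alpha}$ for all $p$, with $A,\alpha>0$. For small $c$ and large $N$, we have $b(p)\ge N^cr_N$ if $p\le N^c$, and $\rho(p)\ge N^cr_N$ otherwise. Thus $R\le2(b+\rho)=\OP(b+U_2)$, and so $R=\OP(L)$ uniformly. The last term of \eqref{eq:cvor} can then be absorbed into the first.

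\paragraph{Necessity.}
Let $g\in\mathcal G$, and suppose that $\Delta=g-g_1-g_2$ is not identically zero. Keep the distribution of $(W,x,\eps)$ fixed, and let
\begin{equation}\label{eq:mA}
m=\sum_{j\ge2}\Big\{\frac A{j(j-1)}\Big\}^{1/2}\phi_j,\qquad\text{so that}\qquad\|m-m_p\|^2=A/p .
\end{equation}
Condition (C4) extends to the closed span of the $\phi_j$, so the standing assumptions still hold. We will find an $A$ for which $\hat p_g$ is not efficient.

For $\chi\ge0$ and $t>0$, define
\[
\Psi(u)=\gamma^2/u+\gamma u^\gamma+\chi g_2(tu),\qquad
\tilde\Psi(u)=\Psi(u)+(\mu_g-1-\gamma)u^\gamma+\chi\Delta(tu).
\]
When $\chi=0$, the unique minimizer of $\Psi$ is $u=1$. If $\mu_g\ne1+\gamma$, take $\chi=0$ and $t=1$. Otherwise, choose $t$ with $\Delta'(t)\ne0$. Then choose $\chi>0$ so small that all minimizers of $\Psi$ lie in a neighborhood of $1$ on which $\Delta'(tu)\ne0$. In both cases, no minimizer of $\Psi$ is a stationary point of $\tilde\Psi$.

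Put $\Psi_{\min}=\min\Psi$. Choose $I=[u_0,u_1]$ such that $\gamma^2/u_0$ and $\gamma u_1^\gamma/2$ both exceed $\Psi_{\min}+1$. The minimizers of $\Psi$ are interior to $I$, so none of them minimizes $\tilde\Psi$ on $I$. By compactness, there is an $\eta_0\in(0,1)$ such that
\begin{equation}\label{eq:gap}
u\in I,\quad\tilde\Psi(u)\le\min_I\tilde\Psi+\eta_0\qquad\Longrightarrow\qquad\Psi(u)\ge\Psi_{\min}+\eta_0 .
\end{equation}

We now realize $\Psi$ and $\tilde\Psi$ as the loss and the criterion at $p=uMp_N$, for a large constant $M$. Put $v_*=v(Mp_N)$ and $A=\pi\gamma^3M^{1+\gamma}/\sin\pi\gamma$. Then $b(p)/v_*\to\gamma^2/u$ and $v(p)/v_*\to u^\gamma$, uniformly on $I$. Let $s=ts_N/M$, and fix a small $\eta>0$. By \eqref{eq:AN} and the pigeonhole principle, there are $\sigma_N\in[1/C_1,C_1]$ such that
\[
A_N=\{s<\Omega\le(1+\eta)s,\ \sigma_N\le\eps^2/\kappa(x)\le(1+\eta)\sigma_N\}
\]
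has probability at least $1/(CN)$. Plant $n=\lfloor\chi v_*/(s\sigma_N)\rfloor$ units in $A_N$. This number is bounded in $N$. Uniformly over $u\in I$, the planted units contribute
\[
\chi g(tu)+{\rm O}(\eta+M^{-1-\gamma})
\]
to $U_g(p)/v_*$, and likewise for $g_1$ and $g_2$. The other units are governed by Lemma \ref{lem:U}, with $Mu_0$ in place of $M$.

Take $\eta$ small and $M$ large. By Lemma \ref{lem:plant}, the expansions of Section \ref{sec:exp} hold under $\P^*$. For large $N$, the following then hold together with $\P^*$-probability at least $1/2$. For $u\in I$, the values $L(p)/v_*$ and $\{\IC_g(p)-C_N\}/v_*$ are within $\eta_0/4$ of $\Psi(u)$ and $\tilde\Psi(u)$. For $u\notin I$, we have $L(p)/v_*\ge\Psi_{\min}+1$, because $L(p)\ge b(p)$ when $u<u_0$ and $L(p)\ge\gamma v(p)/2$ when $u>u_1$.

On this event, the selected $u$ either lies outside $I$ or satisfies the hypothesis of \eqref{eq:gap}. In both cases,
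\[
L(\hat p_g)/v_*\ge\Psi_{\min}+3\eta_0/4,\qquad L_{\min}/v_*\le\Psi_{\min}+\eta_0/2 .
\]
So $L(\hat p_g)/L_{\min}$ does not tend to one under $\P^*$. By Lemma \ref{lem:plant}, it does not tend to one under $\P$ either. This completes the characterization.

\begin{theorem}\label{th:eff}
Under the standing assumptions, the following hold for every $\gamma\in(0,1)$.
\begin{itemize}
\item[(i)] The minimizer of CV in \eqref{eq:cv} satisfies \eqref{eq:cvor}. It is efficient whenever there are $A,\alpha>0$ such that $\|m-m_p\|^2\ge Ap^{-\alpha}$ for all $p$.
\item[(ii)] Fix the basis and the distribution of $(W,x,\eps)$, and let $g\in\mathcal G$. Then $\hat p_g$ is efficient for all the regression structures \eqref{eq:mA}, $A>0$, if and only if $g=g_1+g_2$.
\end{itemize}
\end{theorem}

In (ii), $g$ may be chosen with full knowledge of the weight distribution. In particular, no constant multiple of the trace is efficient for all these structures. The required repair is to replace the factor $2\Pi_{ii}$ in the IPWIC penalty by
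\[
(1-\Pi_{ii})^{-2}-1=2\Pi_{ii}+3\Pi_{ii}^2+4\Pi_{ii}^3+\cdots .
\]
This needs neither refitting nor an estimate of $\gamma$.

\section{Conclusion}\label{sec:con}

We have determined how IPWIC behaves on long lists of nested linear models when the weights have tail index between one and two, under (C1)--(C4) and with known or accurately estimated scores. Below the golden ratio, its penalty is smaller than the minimal penalty, and it selects almost the largest dimension. Above that value it avoids this collapse but still overfits. Within the class \eqref{eq:ic}, weighted leave-one-out cross-validation is the only criterion that is efficient for all polynomially decaying approximation errors.

Several questions remain. Our results are asymptotic statements about the loss in probability, and efficiency is relative to the inverse-probability-weighted fits on the list. Theorem \ref{th:gold} does not decide the case in which the tail index equals the golden ratio. The constant $\gamma(1+\gamma)/2$ was obtained for squared loss and the empirical matrices of Section \ref{sec:crit}, and other likelihoods may have other thresholds. Non-nested lists and the doubly robust criterion DRIC require separate analyses.

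\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, D.~W.~K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. \emph{J. Econometrics} 47, 359--377.
\item Baba, T., Kanemori, T. and Ninomiya, Y. (2017). A $C_p$ criterion for semiparametric causal inference. \emph{Biometrika} 104, 845--861.
\item Baba, T. and Ninomiya, Y. (2021). Doubly robust criterion for causal inference. arXiv:2110.14525.
\item Bingham, N.~H., Goldie, C.~M. and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Birg\'e, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields} 138, 33--73.
\item Cao, Y.-S., Imori, S. and Ing, C.-K. (2025). High-dimensional importance-weighted information criteria: theory and optimality. arXiv:2505.06531.
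\item Chen, J.~M. and Shpitser, I. (2026). Score-based methods for selecting direct causes in reweighted distributions. arXiv:2610.09100.
\item Ding, J., Diao, E., Zhou, J. and Tarokh, V. (2021). On statistical efficiency in learning. \emph{IEEE Trans. Inform. Theory} 67, 2488--2506.
\item El Karoui, N., Bean, D., Bickel, P.~J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA} 110, 14557--14562.
\item Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.
\item Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. \emph{Ann. Statist.} 15, 958--975.
\item Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. \emph{J. Amer. Statist. Assoc.} 115, 1851--1860.
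\item Platt, R.~W., Brookhart, M.~A., Cole, S.~R., Westreich, D. and Schisterman, E.~F. (2013). An information criterion for marginal structural models. \emph{Stat. Med.} 32, 1383--1393.
\item Shibata, R. (1981). An optimal selection of regression variables. \emph{Biometrika} 68, 45--54.
\item Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{J. Statist. Plann. Inference} 90, 227--244.
\item Stone, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. \emph{J. Roy. Statist. Soc. Ser. B} 39, 44--47.
\item Sugiyama, M., Krauledat, M. and M\"uller, K.-R. (2007). Covariate shift adaptation by importance weighted cross validation. \emph{J. Mach. Learn. Res.} 8, 985--1005.
\item Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
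\item von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.
\end{list}

\end{document}
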